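# Estimating a monotone transfer function faster than root $n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The model $Y_t=g(Z_t)$, $t=1,\dots,n$, is considered, where $g$ is unknown and strictly increasing and $Z$ is an unobserved, short range dependent Gaussian linear process with known spectral density $f$. It is proved that $g^{-1}$ can be estimated, up to gain and offset, faster than $n^{-1/2}$ if and only if $\int 1/f=\infty$. If the deepest zero of $f$ has order $\beta>1$, the minimax error on a fixed interval is $n^{-\beta/(\beta+1)}$ up to a logarithmic factor. On an interval reaching into the tails it is exactly of order $(\sqrt{\log n}/n)^{\beta/(\beta+1)}$. The estimators use only ranks, and $g$ need not be smooth.

## 1 Introduction and assumptions

### 1.1 Introduction

Zhang, Politis, Liu and Pan [1] studied the model
$$Y_t=g(Z_t),\qquad t=1,\dots,n,$$
in which only the outputs $Y_t$ and the law of the input are available. They estimated the transfer function $g$ by matching quantiles, and obtained the rate $n^{-1/2}$ for both independent inputs and linear processes. We ask whether dependence in the input can improve this rate. Two examples motivate the question.

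**Example 1.** An amplifier is calibrated by feeding it noise and recording the output, as in Example 2 of [1]. The aim is to find a correction $h$ that makes $h\circ g$ affine. The engineer may filter the noise first, and wants to know which filter to use.

**Example 2.** Let $Z_t=(\epsilon_t-\epsilon_{t-1})/\sqrt2$ with $\epsilon$ standard Gaussian white noise. A sum of $L$ consecutive inputs has variance 1. For non-affine $\phi$, the corresponding sum of $\phi(Z_t)$ has variance of order $L$ (Lemma 1). Long sums thus expose distortions that are too small to be seen in the marginal distribution.

We show that $n^{-1/2}$ can be beaten exactly when $\int1/f=\infty$ (Theorem 2). This is Kolmogorov's condition [2] for $Z_0$ to be determined by the other terms of the sequence. We then find the minimax rate when $f$ has a zero of order $\beta>1$ (Theorem 3 and Corollary 1). In Example 2 the exponent improves from $1/2$ to $2/3$.

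Chen, Wu and Yi [3] used serial dependence to estimate the marginal law of a copula Markov model efficiently, at rate $n^{-1/2}$. Spectral zeros are known to accelerate the estimation of some finite dimensional parameters, such as the mean [4]. The idea closest to ours comes from signal processing: a nonlinearity widens the spectrum of a bandlimited signal, so it can be compensated by minimizing the energy outside the band [5, 6]. Our estimators use the same principle at a spectral zero. We know of no earlier rate faster than $n^{-1/2}$, or matching lower bound, for a nonparametric $g$ with stationary input.

Section 2 gives a general lower bound and the criterion for beating root $n$. Section 3 constructs a rate optimal estimator. Section 4 contains examples, and Section 5 concludes.

### 1.2 Notations and assumptions

Throughout, $Z_t=\sum_{j\ge0}a_j\epsilon_{t-j}$, where the $\epsilon_t$ are i.i.d. $N(0,1)$ and $\sum a_j^2=1$. Integrals and convolutions over frequencies use the measure $d\lambda/2\pi$ on the circle.

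| Notation | Meaning |
|---|---|
| $\Phi,\varphi,\gamma$ | Standard normal distribution function, density and law |
| $H_r$ | Monic Hermite polynomials |
| $\rho_t,\ K$ | $\mathbf EZ_0Z_t$ and $\sum_t\lvert\rho_t\rvert$ |
| $f(\lambda),\ \kappa$ | $\sum_t\rho_te^{it\lambda}$ and $\min (f*f)$ |
| $F_n^Y,\ F_n^Z,\ E_n$ | Empirical distribution functions, and $E_n=F_n^Z-\Phi$ |
| $\lVert\cdot\rVert_D,\ \lVert\cdot\rVert_A$ | Norms of $L^2(D,\gamma)$ and $L^2([-A,A],\gamma)$ |
| $c,\ C$ | Positive constants that may depend on the law of $Z$ |

Assumption A1: $\sum|a_j|<\infty$.

Assumption A2: $a_j=O(j^{-1-\eta})$ for some $\eta>0$.

Assumption B1: $f(\lambda)\le C|\lambda-\lambda_0|^\beta$ for some $\lambda_0$ and some $\beta>1$.

Assumption B2: $f(\lambda)\ge c\,\mathrm{dist}(\lambda,\mathcal Z)^\beta$ for a nonempty finite set $\mathcal Z$.

Under A1, $f$ is continuous. It is positive almost everywhere, being the squared modulus of a nonzero $H^2$ function. Hence $\kappa>0$ and $\sup_{t\ne0}|\rho_t|<1$.

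For $A\ge1$ and an estimator $\hat h$ of $g^{-1}$, the loss is the distortion left after correction:
$$\mathcal L_A(\hat h,g)=\inf_{s,s'\in\mathbf R}\|s+s'\,\hat h\circ g-\mathrm{id}\|_A\le1,\qquad R_n(A)=\inf_{\hat h}\sup_g\,(\mathbf E\mathcal L_A^2)^{1/2}.$$
The supremum runs over all strictly increasing $g$. The gain has to be factored out, because $g(z)$ and $g((1+n^{-1/2})z)$ give laws with bounded Kullback–Leibler divergence for every $f$.

## 2 Estimation with short range dependent input

We begin with a lemma that is used throughout.

**Lemma 1.** *Let $(X_t)$ be a finite Gaussian vector with correlation matrix $\Sigma\preceq pI$, and let $S=\sum\phi_t(X_t)$ have square integrable terms.*

1. *$\mathrm{Var}\,S\le p\sum\mathrm{Var}\,\phi_t(X_t)$.*
2. *If $(\Sigma_{st}^2)_{s,t}\succeq\kappa'I$, then $\mathrm{Var}\,S\ge\kappa'\sum_t\inf_{\ell\text{ affine}}\mathbf E(\phi_t-\ell)^2(X_t)$.*
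3. *$\mathbf Ee^S\le\exp\{p^{-1}\sum\mathbf E(e^{p\phi_t(X_t)}-1)\}$.*

*Proof.* Standardize the $X_t$, and let $c_{t,r}$ be the orthonormal Hermite coefficients of $\phi_t$. Then $\mathrm{Var}\,S=\sum_{r\ge1}\sum_{s,t}c_{s,r}c_{t,r}\Sigma_{st}^r$. By Schur's theorem, entrywise multiplication by $\Sigma$ preserves the relations $\preceq pI$ and $\succeq\kappa'I$. This gives 1 and 2.

Theorem 1(i) of [7] states that $\mathbf E\prod F_t(X_t)\le\prod(\mathbf EF_t(X_t)^p)^{1/p}$ for nonnegative $F_t$ when $\Sigma\preceq pI$. Together with $x\le e^{x-1}$, it gives 3. ∎

For the sequence $Z$ we may take $p=K$ and $\kappa'=\kappa$. If $N$ counts the $t\le m$ with $Z_t\in J$, part 3 and Chernoff's argument give
$$P\big(|N-m\gamma(J)|\ge xm\gamma(J)\big)\le2\exp\{-x^2m\gamma(J)/(3K)\},\qquad0<x\le1.\tag{1}$$

### 2.1 Lower bound

**Theorem 1.** *Suppose A1. Let $A\ge1$, $b>0$ and $u=Ab/n$ satisfy*
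$$Ab\le1,\qquad nb\varphi(A)\ge1,\qquad b^2\int\frac1{f+u}\le\frac14.$$
*Then every estimator satisfies $\sup_g\mathbf E\min(\mathcal L_A^2,u)\ge cu$. This holds even if $g$ is restricted to smooth functions with $1/2\le g'\le2$.*

*Proof.* We follow the van Trees method [8], but apply it conditionally on the data. This lets us discard a random subspace that carries most of the Fisher information.

*The submodel.* Take $k=\lfloor2A/b\rfloor$ disjoint intervals $J_l=(y_l,y_l+b)\subset[-A,A]$. On each of them $\varphi$ varies by a factor of at most $e$. Fix a nonzero $\chi\in C_c^\infty(0,1)$ with $\int\chi=\int x\chi=0$. Let $\psi_l(y)$ be proportional to $\chi((y-y_l)/b)/\varphi(y)$, with $\|\psi_l\|_A=1$. The functions $1,\mathrm{id},\psi_1,\dots,\psi_k$ are orthogonal, and $|\psi_l'|\le Cb^{-1}\gamma(J_l)^{-1/2}$. Put
$$h_\theta=\mathrm{id}+\sum_l\theta_l\psi_l,\qquad g_\theta=h_\theta^{-1},\qquad|\theta_l|\le\tau=c_1b/\sqrt n .$$
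Since $n\gamma(J_l)\ge1$, a small $c_1$ ensures $|h_\theta'-1|\le1/2$. Then $h_\theta$ maps each $J_l$ onto itself, and the density of $Y_t$ lies between $c\varphi$ and $C\varphi$. Give the $\theta_l$ independent priors with density $q(x)=\tau^{-1}\cos^2(\pi x/2\tau)$.

*Posterior variance.* Let $\Gamma=(\rho_{s-t})_{s,t\le n}$ and $\Psi=(\psi_l(Y_t))_{t,l}$. The posterior density is proportional to
$$\prod_lq(\theta_l)\,\exp\{-\tfrac12(Y+\Psi\theta)^\top\Gamma^{-1}(Y+\Psi\theta)\}\prod_th_\theta'(Y_t).$$
This density and its gradient vanish on the boundary of the cube. Integration by parts and the Cauchy–Schwarz inequality give $\mathrm{Cov}(\theta\mid Y)\succeq\mathcal J^{-1}$, where $\mathcal J=\mathcal D+\Psi^\top\Gamma^{-1}\Psi$ and $\mathcal D$ is diagonal with
$$\mathcal D_{ll}=\mathbf E\Big[-(\log q)''(\theta_l)+\sum_t\frac{\psi_l'(Y_t)^2}{h_\theta'(Y_t)^2}\,\Big|\,Y\Big]>0,\qquad\mathbf E\,\mathrm{tr}\,\mathcal D\le Ckn/b^2.$$

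Each eigenvalue of $\Gamma$ equals $\int f|\hat v|^2$, where $\hat v$ is the Fourier transform of a unit eigenvector. The functions $|\hat v|^2$ sum to $n$. Jensen's inequality therefore gives
$$\mathrm{tr}(\Gamma+uI)^{-1}\le n\int(f+u)^{-1}\le n/(4b^2).$$
Write $\Gamma^{-1}=M_1+M_2$, where $M_1$ corresponds to the eigenvalues of $\Gamma$ below $u$. Then
$$\mathrm{rank}\,M_1\le2u\,\mathrm{tr}(\Gamma+uI)^{-1}\le k/2,\qquad\mathrm{tr}\,M_2\le n/b^2,\qquad\|M_2\|\le1/u.$$
For an orthonormal basis $(v_j)$ of $\ker(M_1\Psi)$,
$$\mathrm{tr}\,\mathcal J^{-1}\ge\sum_j\frac1{v_j^\top\mathcal Jv_j}\ge\frac{(k/2)^2}{\mathrm{tr}\,\mathcal D+\mathrm{tr}\,\Psi^\top M_2\Psi}.\tag{2}$$

Next, $|\mathbf E_\theta\psi_l(Y_t)|=|\int\psi_l'\,(\Phi\circ h_\theta-\Phi)\,dy|\le C\tau/b\le Cn^{-1/2}$. By Lemma 1, given $\theta$, each column of $\Psi$ has covariance $\preceq CI$. Thus
$$\mathbf E\,\mathrm{tr}\,\Psi^\top M_2\Psi\le Ck(n/b^2+1/u)\le Ckn/b^2.$$
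By (2) and Jensen's inequality, every estimator $\hat\theta$ has Bayes risk $\mathbf E|\hat\theta-\theta|^2\ge ckb^2/n\ge cu$.

*Return to the loss.* Given $\hat h$, set $\hat\theta_l=\langle\hat h,\psi_l\rangle_A\|\mathrm{id}\|_A^2/\langle\hat h,\mathrm{id}\rangle_A$, or 0 if this is undefined, and project $\hat\theta$ onto the cube. Affine changes of $\hat h$ do not affect $\hat\theta$. By a change of variables, some affine image of $\hat h$ is within $C\mathcal L_A$ of $h_\theta$. Orthogonality then gives $|\hat\theta-\theta|\le C\mathcal L_A$ whenever $\mathcal L_A$ is below a small constant. The cube has diameter at most $C\sqrt u\le C$. Hence $|\hat\theta-\theta|^2\le C\min(\mathcal L_A^2,u)$ in all cases. ∎

### 2.2 When root $n$ can be beaten

**Theorem 2.** *Suppose A1 and fix $A\ge1$. There are estimators with $\sqrt n\,\mathcal L_A\to0$ in probability, uniformly in $g$, if and only if $\int1/f=\infty$.*

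*Proof.* If $\int1/f<\infty$, Theorem 1 with a small fixed $b$ excludes such estimators. Now assume $\int1/f=\infty$.

For a function $F$ of $(z_{-d},\dots,z_d)$, write $\mathbb P_nF=n^{-1}\sum_{t\le n}F(Z_{t-d},\dots,Z_{t+d})-\mathbf EF$. Call $F$ *observable* if some statistics of the ranks equal $\mathbb P_nF+o_p(n^{-1/2})$. Observable functions form a linear space. By a diagonal argument, this space is closed for the seminorm $[F]=\limsup_n(n\,\mathrm{Var}\,\mathbb P_nF)^{1/2}$.

*Step 1: a supply of observable functions.* Let $G_F(z_0)$ be a primitive of
$$G_F'(z)=\sum_{|s|\le d}\mathbf E[\partial_sF(Z_{-d},\dots,Z_d)\mid Z_s=z].$$
We claim that $F-G_F$ is observable for every polynomial $F$.

First let $F\in C_c^\infty$, and put $\tilde Z_t=\Phi^{-1}(F_n^Y(Y_t))$, which depends only on the ranks. Since $\sum|\rho_t|<\infty$, the process $\sqrt nE_n$ converges weakly to a continuous Gaussian process [9]. A Taylor expansion in the variables $\Phi(z_s)$ gives
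$$\frac1n\sum_{d<t\le n-d}F(\tilde Z_{t-d},\dots,\tilde Z_{t+d})-\mathbf EF=\mathbb P_nF+\frac1n\sum_{t,s}\partial_sF(Z_{t-d},\dots,Z_{t+d})\frac{E_n(Z_{t+s})}{\varphi(Z_{t+s})}+O_p(n^{-1}).$$
Approximate $\sqrt nE_n$ uniformly by a step function on a fixed fine partition, and apply the ergodic theorem on each piece. The second term on the right becomes
$$\int E_nG_F'\,dz+o_p(n^{-1/2})=-\mathbb P_nG_F+o_p(n^{-1/2}).$$
So $F-G_F$ is observable. The Gaussian Poincaré inequality gives $[F-G_F]^2\le C_d\mathbf E|\nabla F|^2$, and smooth truncation extends the claim to polynomials.

*Step 2: $H_{r+1}$ is observable for $r\ge2$.* The function $\omega=(f+u)^{-1}/\int(f+u)^{-1}$ satisfies $\int\omega^2f\le1/\int(f+u)^{-1}$, which tends to 0 as $u\downarrow0$. Taking Fejér means, we obtain even trigonometric polynomials $\omega=\sum\omega_se^{is\lambda}\ge0$ with $\int\omega=1$ and with $\sigma^2=\int\omega^2f$ arbitrarily small.

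Let $F=H_r(z_0)\sum_s\omega_sz_s$. The linear factor has variance $\sigma^2$. In Wick's formula for the lag $t$ covariance of $F$, every pairing joins $Z_0$ to $Z_t$ at least $r-1\ge1$ times. That covariance is therefore at most $C_r\sigma^2|\rho_t|$ in modulus, and $[F]\le C_r\sigma$. Moreover,
$$G_F'(z)=m_1zH_r'(z)+m_rH_r(z),\qquad m_j=\sum_s\omega_s\rho_s^j=\int\omega f^{*j}.$$
Here $|m_1|\le\sigma$, whereas $m_r\ge\kappa$ because $f^{*r}\ge\kappa$. Hence
$$\Big[H_{r+1}+\frac{r+1}{m_r}(F-G_F)\Big]\le C_r\sigma .$$
Letting $\sigma\to0$ proves the claim.

*Step 3: the estimator.* Let $\tilde h=\Phi^{-1}\circ F_n^Y$. Uniformly on $[-A,A]$, we have $\tilde h(g(z))=z+E_n(z)/\varphi(z)+o_p(n^{-1/2})$. The Hermite expansion of an indicator gives
$$E_n(z)/\varphi(z)=-\sum_{r\ge1}H_{r-1}(z)\,\mathbb P_nH_r/r!\,.$$
The terms $r=1,2$ are affine in $z$. By Lemma 1, the terms $r>j$ together have expected squared norm at most $Kn^{-1}\sum_{r>j}(r-1)!^{-1}r^{-1}\|H_{r-1}\|_A^2$. This series converges, since $\sum_rH_{r-1}^2/r!\le\varphi^{-2}$ by Parseval's identity.

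For $r\ge3$, take rank statistics $T_{n,r}=\mathbb P_nH_r+o_p(n^{-1/2})$ and define
$$\hat h=\tilde h+\sum_{r=3}^jT_{n,r}H_{r-1}(\tilde h)/r!,$$
with $\hat h=0$ where $\tilde h$ is infinite. If $j\to\infty$ slowly enough, then $\sqrt n\,\mathcal L_A\to0$ in probability. The law of $\hat h\circ g$ does not depend on $g$, so the convergence is uniform. ∎

## 3 Estimation for input with a spectral zero

**Theorem 3.** *Suppose A2 and B1, and let $A_n=\sqrt{3\log n/(\beta+1)}$. The estimator defined below satisfies, for large $n$,*
$$\sup_g\mathbf E\mathcal L_{A_n}^2\le Cu_n,\qquad u_n=\Big(\frac{\log n}{n^2}\Big)^{\beta/(\beta+1)}.$$

The heuristic is as follows. A window of length $L$ tuned to $\lambda_0$ gives one linear equation for $g^{-1}$, with noise variance $L^{-\beta}$. There are about $k=n/L$ such equations, enough to correct the quantile estimator on $k$ bins. Inside the bins, its error oscillates with variance about $1/(nk)$. Balancing $L^{-\beta}$ against $L/n^2$ gives the exponent.

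### 3.1 The estimator

We solve the equations by Kaczmarz steps [10]. The dimension is doubled in stages, as in the multilevel method of [11], to avoid losing a logarithm.

Three constants will be chosen, in this order: a small $\delta$, a large $M$ and a large integer $Q$. In Lemmas 2–5, $c$ and $C$ do not depend on them, and $n$ is large.

**Window.** Let $L$ be the least odd integer above $(n^2/\log n)^{1/(\beta+1)}$. Fix a nonzero odd $\chi\in C_c^\infty(-1/2,1/2)$. For integers $|t|<L/2$, let $w_t$ be proportional to $\chi(t/L)\cos(\lambda_0t)$, with $\sum w_t^2=1$. Summation by parts bounds the Fourier transform of $w$ by $C_r\sqrt L\sum_\pm(1+L|\lambda\pm\lambda_0|)^{-r}$ for every $r$, with distances taken on the circle. Since $f$ is even and satisfies B1,
$$\sum w_t=0,\qquad|w_t|\le CL^{-1/2},\qquad\mathbf E\Big(\sum w_tZ_t\Big)^2\le CL^{-\beta}.\tag{3}$$

**Bins.** Define $B$ by $1-\Phi(B)=\delta/L$. Then $B^2\sim4\log n/(\beta+1)$ and $\varphi(B)\ge\delta B/L$. Let $i_0$ be the largest integer with $4^{i_0}\le n/(8QL)$. For $i_0\le i\le2i_0$, cut $[-B,B)$ into $k_i=2^i$ half-open *bins of level $i$*, of width $b_i=2B/k_i$. With $b_*=b_{2i_0}$, we have
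$$k_i\ge n^c,\qquad nb_*\varphi(B)\ge16Q\delta B^2,\qquad Bb_*/n\asymp Qu_n\asymp QL^{-\beta}.\tag{4}$$
Let $\mathcal V_i\subset L^2([-B,B),\gamma)$ consist of the functions that are constant on these bins and have integral zero over both $[-B,0)$ and $[0,B)$. Let $P_i$ be the orthogonal projection onto $\mathcal V_i$.

**Iteration.** Put $\tilde h=\Phi^{-1}\circ F^Y_{n_0}$ with $n_0=\lfloor n/2\rfloor$. Cut the remaining times into consecutive blocks of length $2L$, and place the window on the last $L$ times of each block. Start from $\theta=0$. Stage $i=i_0,\dots,2i_0$ uses the next $Qk_i$ blocks; there are enough by the choice of $i_0$.

In each block, set $x_t=\tilde h(Y_t)$ and
$$X=\sum_{J\text{ of level }i}\gamma(J)^{-1}\Big(\sum_tw_t\mathbf 1_{x_t\in J}\Big)\mathbf 1_J.$$
*Accept* the block if all $x_t$ in the window lie in $[-B,B)$ and $\|X\|_B^2\le Mk_i$. In that case, update
$$\theta\leftarrow\theta+\frac1{Mk_i}\Big(\sum_tw_t\big(x_t-\theta(x_t)\big)\Big)P_iX.\tag{5}$$
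The output is $\hat h=\tilde h-\theta\circ\tilde h$ where $\tilde h\in[-B,B)$, and $\hat h=0$ elsewhere.

### 3.2 The preliminary estimator

Write $\zeta=\tilde h\circ g=\Phi^{-1}\circ F^Z_{n_0}$ and $\Delta=\zeta-\mathrm{id}$. Let $D=\zeta^{-1}[-B,B)$ and $\bar D=[-B-1/B,B+1/B]$. Call the interval $J'=\zeta^{-1}(J)$ the *cell* of the bin $J$. Let $\Pi_i$ denote $\gamma$-averaging over the cells of level $i$.

**Lemma 2.** *If $Q\delta$ is large enough, there is an event $\Omega_0$, determined by $Z_1,\dots,Z_{n_0}$, with $P(\Omega_0^c)\le n^{-2}$ and the following properties.*

1. *On $\Omega_0$, $|\Delta|\le B^{-2}$ on $\bar D$. Hence $[-B+1/B,B-1/B]\subset D\subset\bar D$.*
2. *On $\Omega_0$, $|J'|/|J|$ and $\gamma(J')/\gamma(J)$ lie in $[1/2,2]$ for every bin.*
3. *$\mathbf E\mathbf 1_{\Omega_0}\|\Delta\|_D^2\le CB/n$ and $\mathbf E\mathbf 1_{\Omega_0}\|\Delta-\Pi_i\Delta\|_D^2\le CBb_i/n$.*

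*Proof.* Cut $\bar D$ into equal intervals of length between $b_*/200$ and $b_*/100$. Let $\Omega_0$ be the event that each interval has empirical mass within one percent of its $\gamma$-mass, and that $|E_{n_0}(z)|\le B^{-3}(1-\Phi(|z|))$ at every endpoint $z$. The bound on $P(\Omega_0^c)$ follows from (1), (4) and the inequality $n(1-\Phi(|z|))\ge n^c$ on $\bar D$.

At the endpoints we get $|\Delta|\le B^{-2}/2$, and monotonicity of $\zeta$ gives 1. For a finest bin $J$, the cell $J'$ has empirical mass $\gamma(J)+O(1/n)=(1+o(1))\gamma(J)$. Within distance $2B^{-2}$ of $J$, $\varphi$ is constant up to a factor $1+o(1)$. Comparing $J'$ with the grid intervals that it contains, and with those that it meets, gives 2 for the finest bins. The other bins are unions of these.

For 3, put
$$W(z)=\frac{E_{n_0}(z)}{\varphi(z)}=\int_0^{\Delta(z)}e^{-zs-s^2/2}\,ds.$$
On $\Omega_0$ and for $z\in\bar D$, the integrand lies in $[1/2,2]$ and its $z$-derivative is at most $2|s|$ in modulus. Therefore, for $z,z'\in\bar D$,
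$$|\Delta(z)|\le2|W(z)|,\qquad|\Delta(z)-\Delta(z')|\le2|W(z)-W(z')|+|z-z'|\,|W(z)|.$$
Lemma 1 gives $\mathbf EW(z)^2\le C/(n\varphi(z))$, which proves the first bound. For $|z-z'|\le2b_i$, it also gives
$$\mathbf E(W(z)-W(z'))^2\le\frac{C(b_i+B^2b_i^2)}{n\varphi(z)}\le\frac{Cb_i}{n\varphi(z)}.$$
The average over a cell is the best constant approximation there. So, by 2,
$$\|\Delta-\Pi_i\Delta\|_D^2\le\frac2{b_i}\iint_{z,z'\in\bar D,\ |z-z'|\le2b_i}(\Delta(z)-\Delta(z'))^2\,dz'\,d\gamma(z).$$
Taking expectations proves the second bound. ∎

**Lemma 3.** *On $\Omega_0$, every $v\in\mathcal V_i$ satisfies $\inf_{\ell'\text{ affine}}\|v\circ\zeta-\ell'\|_D\ge c\|v\|_B$. Moreover, there are $\theta_i^*\in\mathcal V_i$ and an affine $\ell$ with slope in $[1/2,2]$, all determined by $Z_1,\dots,Z_{n_0}$, such that $r_i=\zeta-\theta_i^*\circ\zeta-\ell$ satisfies*
$$\mathbf E\mathbf 1_{\Omega_0}\|r_i\|_D^2\le CBb_i/n,\qquad\text{and}\qquad\mathbf E\mathbf 1_{\Omega_0}\|\theta_i^*\|_B^2\le CB/n.$$

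*Proof.* For $\phi\in L^2(D,\gamma)$, let $T\phi$ be the function whose value on each finest bin $J$ is the $\gamma$-average of $\phi$ over $J'$. By Lemma 2, $\|T\phi\|_B\le\sqrt2\|\phi\|_D$. Set
$$\Lambda\phi=\Big(\int_{-B}^0T\phi\,d\gamma,\ \int_0^BT\phi\,d\gamma\Big).$$
Uniformly on $\Omega_0$, $\Lambda1\to(1/2,1/2)$ and $\Lambda\,\mathrm{id}\to(-1,1)/\sqrt{2\pi}$. Hence there is a unique affine function $\mathrm{Aff}\,\phi$ with $\Lambda(\phi-\mathrm{Aff}\,\phi)=0$. Its coefficients are at most $C\|\phi\|_D$.

For $\phi=v\circ\zeta$ we have $\mathrm{Aff}\,\phi=0$. Thus $\phi=(I-\mathrm{Aff})(\phi-\ell')$ for every affine $\ell'$, which proves the first claim.

Let $\ell=\mathrm{id}+\mathrm{Aff}\,\Delta$, whose slope is $1+O(B^{-2})$. Let $T_i$ be $T$ followed by $\gamma$-averaging over the bins of level $i$, and put $\theta_i^*=T_i(\zeta-\ell)$. Then $\theta_i^*\in\mathcal V_i$ and $\|\theta_i^*\|_B\le C\|\Delta\|_D$. The map $\phi\mapsto(T_i\phi)\circ\zeta$ has norm at most 2 and fixes the range of $\Pi_i$. So
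$$\|r_i\|_D\le3\|(I-\Pi_i)(\zeta-\ell)\|_D\le3\|\Delta-\Pi_i\Delta\|_D+Cb_i\|\Delta\|_D.$$
Now apply Lemma 2. ∎

### 3.3 One block

Fix a block of stage $i$ and write $k=k_i$. Let $P',\mathbf E',\mathrm{Var}'$ be conditional on all innovations before the block. The indices $s,t$ range over the window.

By A2, $\mu_t=\mathbf E'Z_t$ has variance at most $CL^{-1-2\eta}$. Call the block *regular* if $\max_t|\mu_t|\le L^{-(1+\eta)/2}$. By the Gaussian tail bound, all blocks are regular with probability at least $1-n^{-2}$. In this subsection we assume that $\Omega_0$ holds and that the block is regular.

The entries of the conditional covariance matrix differ from $\rho_{s-t}$ by $O(L^{-1-2\eta})$. So the conditional correlation matrix $\Sigma$ satisfies, for a fixed $\bar\rho\in(0,1)$,
$$\sum_s|\Sigma_{st}|\le p:=2K,\qquad(\Sigma_{st}^2)_{s,t}\succeq\tfrac\kappa2I,\qquad|\Sigma_{st}|\le\bar\rho\quad(s\ne t).$$
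The conditional density of $Z_t$ is $(1+o(L^{-1/2}))\varphi$, uniformly on $\bar D$. Extend functions on $D$ by zero, and put $S(\phi)=\sum w_t\phi(Z_t)$. Then (3) and Lemma 1 give
$$|\mathbf E'S(\phi)|\le o(1)\|\phi\|_D,\qquad c\inf_{\ell'\text{ affine}}\|\phi-\ell'\|_D^2\le\mathbf E'S(\phi)^2\le C\|\phi\|_D^2.\tag{6}$$
The next two lemmas show that the lower bound survives the acceptance rule.

**Lemma 4.** *If $M$ is large enough in terms of $\delta$, then $P'(\|X\|_B^2>Mk)\le2n^{-4}$.*

*Proof.* Let $m_J=L\gamma(J)$, $N_J=\#\{t:Z_t\in J'\}$ and $U_J=\gamma(J)^{-1/2}S(\mathbf 1_{J'})$. Then $\|X\|_B^2=\sum U_J^2$ and $U_J^2\le CN_J^2/m_J$.

We have $m_J\ge m_0:=2\delta B^2/k$. Apply part 3 of Lemma 1 to the function equal to $m_0/(pm_J)$ on each $J'$. For large $M'$, this gives
$$P'\Big(\sum_JN_J/m_J>M'k\Big)\le\exp\{-(M'-6)m_0k/p\}\le n^{-4}.\tag{7}$$

Next define
$$V_J=\begin{cases}|U_J|,&m_J\ge1,\\ p^{-1}N_J\log(e/m_J),&m_J<1.\end{cases}$$
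For any set of $j$ bins, $\mathbf E'\exp\sum V_J\le e^{Cj}$. To see this, sum over the at most $2^j$ choices of signs of the $U_J$, and apply part 3 of Lemma 1. The cells are disjoint, so their contributions to the exponent add. If $m_J\ge1$, the values $\pm w_t\gamma(J)^{-1/2}$ are bounded, and the contribution is at most $|\mathbf E'U_J|+C\le C$ by (6). If $m_J<1$, it is at most $Cm_J\cdot e/m_J$.

Let $V_{(1)}\ge V_{(2)}\ge\cdots$ be the ordered values. A union bound over sets of bins shows that, with probability at least $1-n^{-4}$,
$$V_{(j)}\le C+\log(k/j)+5j^{-1}\log n\qquad\text{for all }j\le k.$$
Since $k\ge n^c$, we can fix $\alpha\in(0,1/2]$ with $n^{6\alpha}\log n\le k$. Treating $j\le\log n$ separately, we obtain
$$\sum_Je^{\alpha V_J}\le Cn^{6\alpha}\log n+C\sum_{j\le k}(k/j)^\alpha\le Ck.\tag{8}$$

There are three kinds of bins.

- If $m_J\ge1$, then $U_J^2\le Ce^{\alpha V_J}$.
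- If $m_J<1$ and $N_J>2p/\alpha$, then $1/m_J\le e^{\alpha V_J/2}$ and $N_J\le pV_J$. Again $U_J^2\le Ce^{\alpha V_J}$.
- Otherwise, $U_J^2\le CN_J/m_J$.

The result follows from (7) and (8). ∎

**Lemma 5.** *If $\delta$ is small enough and $M$ is as in Lemma 4, then*
$$\mathbf E'\big[S(v\circ\zeta)^2\mathbf 1_{\rm accept}\big]\ge c\|v\|_B^2\qquad\text{for all }v\in\mathcal V_i.$$

*Proof.* Let $\|v\|_B=1$, $\phi=v\circ\zeta$ and $S=S(\phi)$. By (6) and Lemma 3, $\mathbf E'S^2\ge c$. Every bin has $\gamma(J)\ge1/n$, so $S^2\le n^2$, and the event in Lemma 4 contributes $o(1)$. It remains to prove
$$\sum_t\mathbf E'\big[S^2\mathbf 1_{Z_t\notin D}\big]\le C\delta+o(1).\tag{9}$$
Note that $P'(Z_t\notin D)\le C\delta/L$. We split $\mathbf E'[S^2\mid Z_t]$ into the variance and the squared mean.

*The variance.* Given $Z_t$, the other coordinates have variances bounded below and covariance $\preceq pI$. Lemma 1 gives
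$$\mathrm{Var}'(S\mid Z_t)\le CL^{-1}\sum_{s\ne t}\mathbf E'[\phi(Z_s)^2\mid Z_t].$$
The contribution to (9) is therefore at most
$$\frac CL\sum_s\mathbf E'\Big[\phi(Z_s)^2\sum_{t\ne s}P'(Z_t\notin D\mid Z_s)\Big].$$
Only $Z_s\in D$ matters. If $|\Sigma_{st}|\le B^{-2}$, the inner probability is at most $2(1-\Phi(B-3/B))\le C\delta/L$. There are at most $pB^2$ other indices $t$. For each of them, $|\Sigma_{st}|\le\bar\rho$ bounds the probability by $2e^{-cB^2}$. The total contribution is at most $C\delta+o(1)$.

*The mean.* On $\{Z_t\notin D\}$,
$$\mathbf E'[S\mid Z_t]=\sum_{s\ne t}w_s\mathbf E'\phi(Z_s)+\sum_{s\ne t}w_s\big(\mathbf E'[\phi(Z_s)\mid Z_t]-\mathbf E'\phi(Z_s)\big).$$
The first sum is $o(1)$ by (6), so it contributes $o(1)$ to (9). Nelson's theorem [12] says that the Gaussian noise operator with correlation $\bar\rho$ is a contraction from $L^2$ to $L^q$, where $q=1+\bar\rho^{-2}>2$. Factoring through this operator shows that each bracket in the second sum has $L^q$ norm at most $C|\Sigma_{st}|$. That sum thus has $L^q$ norm at most $CL^{-1/2}$. By Hölder's inequality, its contribution to (9) is at most $CL^{-(1-2/q)}=o(1)$. ∎

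### 3.4 The minimax rate

*Proof of Theorem 3.* During stage $i$, put $v=\theta_i^*-\theta$. On an accepted block, the scalar sum in (5) equals $S+\xi$, where
$$S=S(v\circ\zeta)=\langle P_iX,v\rangle_B,\qquad\xi=\sum_tw_t\ell(Z_t)+S(r_i).$$
Since $\|P_iX\|_B^2\le Mk_i$, the updated error $v^+$ satisfies
$$\|v^+\|_B^2\le\|v\|_B^2+\frac{-2S(S+\xi)+(S+\xi)^2}{Mk_i}=\|v\|_B^2+\frac{\xi^2-S^2}{Mk_i}.$$

Let $\Omega_j$ be the event that $\Omega_0$ holds and the first $j$ blocks are regular. These events decrease, and $\Omega_j$ is determined before block $j$ starts. By (3), (4), (6) and Lemma 3,
$$\mathbf E\mathbf 1_{\Omega_j}\xi^2\le C(L^{-\beta}+Bb_i/n)\le CBb_i/n.$$
Lemma 5 now gives
$$\mathbf E\mathbf 1_{\Omega_j}\|v^+\|_B^2\le\Big(1-\frac c{Mk_i}\Big)\mathbf E\mathbf 1_{\Omega_{j-1}}\|v\|_B^2+\frac{CBb_i}{nMk_i}.$$

Let $d_i$ be the left side at the end of stage $i$. Choose $Q$ so large that Lemma 2 applies and $e^{-cQ/M}\le1/8$. Between stages the target moves by $\|\theta_i^*-\theta_{i-1}^*\|_B\le\sqrt2\|r_i-r_{i-1}\|_D$. Iterating over the $Qk_i$ blocks and using Lemma 3, we get
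$$d_{i_0}\le CB/n,\qquad d_i\le\tfrac14d_{i-1}+CBb_i/n.$$
Since $b_{i-1}=2b_i$ and $4^{-i_0}\le b_*$, it follows that $d_{2i_0}\le CBb_*/n$.

On the last event $\Omega_j$, we have $[-A_n,A_n]\subset D$ and $\hat h\circ g=\ell+r_{2i_0}+v\circ\zeta$ on $D$. The slope of $\ell$ is at least $1/2$. Off this event, which has probability at least $1-2n^{-2}$, the loss is at most 1. By (4),
$$\mathbf E\mathcal L_{A_n}^2\le CBb_*/n+2n^{-2}\le Cu_n.\qquad∎$$

**Corollary 1 (Minimax rate).** *Suppose A2, B1 and B2. For large $n$, uniformly in $1\le A\le A_n$,*
$$c\Big(\frac An\Big)^{\beta/(\beta+1)}\le R_n(A)\le C\Big(\frac{\sqrt{\log n}}n\Big)^{\beta/(\beta+1)}.$$
*In particular, $R_n(A_n)\asymp(\sqrt{\log n}/n)^{\beta/(\beta+1)}$.*

*Proof.* The upper bound follows from Theorem 3, because the loss increases with $A$. For the lower bound, B2 gives $\int(f+u)^{-1}\le Cu^{1/\beta-1}$. Take $b=c_0(A/n)^{(\beta-1)/(\beta+1)}$, so that $u=Ab/n=c_0(A/n)^{2\beta/(\beta+1)}$. For small $c_0$,
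$$b^2\int(f+u)^{-1}\le Cc_0^{1+1/\beta}\le1/4.$$
Also $Ab\to0$ and $nb\varphi(A)\ge cn^{1/(2\beta+2)}$. Theorem 1 applies. ∎

## 4 Examples

All inputs below are normalized to have variance 1, and $A$ is fixed.

**Example 3 (Moving averages).** The dependent simulation in [1] uses $a_j\propto0.9^j$ for $0\le j\le10$. Its spectral density is positive, so no estimator beats $n^{-1/2}$. If $0.9$ is replaced by $1$, the filter has ten simple roots on the unit circle. Then $\beta=2$, and
$$cn^{-2/3}\le R_n(A)\le Cn^{-2/3}(\log n)^{1/3}.$$
More generally, consider a causal ARMA input whose moving average polynomial has roots on the unit circle, of largest multiplicity $m\ge1$. Its exponent is $2m/(2m+1)$. In Example 1, repeated averaging of the test noise therefore brings the exponent arbitrarily close to 1.

**Example 4 (Fractional differences).** Let $Z$ be white noise differenced to order $d>0$. Then $a_j=O(j^{-1-d})$ and $f(\lambda)\propto|\sin(\lambda/2)|^{2d}$.

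- For $d<1/2$, root $n$ cannot be beaten.
- For $d=1/2$, it can be beaten, but not by a power of $n$. Theorem 1 with $b=c/\sqrt{\log n}$ gives $R_n(A)\ge cn^{-1/2}(\log n)^{-1/4}$.
- For $d>1/2$, the minimax exponent is $2d/(2d+1)$.

**Example 5 (A limit for all filters).** Under A1, take $b=1/(n\varphi(A))$ in Theorem 1. Then $b^2/u$ is constant and $\int u/(f+u)\to0$. Hence $\liminf nR_n(A)>0$, and no summable filter gives an exponent above 1.

## 5 Conclusion

For Gaussian linear inputs, the accuracy with which a monotone transfer function can be linearized is governed by the small values of the input spectrum. Root $n$ can be beaten exactly under Kolmogorov's interpolation condition. A zero of order $\beta>1$ gives the minimax exponent $\beta/(\beta+1)$, with monotonicity as the only assumption on $g$.

The rate is exact on $[-A_n,A_n]$. On a fixed interval, our upper and lower bounds differ by the factor $(\log n)^{\beta/(2\beta+2)}$, and we have not closed this gap. The results are asymptotic, and non-Gaussian innovations are not covered.
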